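# About the price of a single encoder in contrastive unsupervised learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A contrastive model can embed the anchor and the samples it is compared with by two encoders, or by a single one. The second choice makes the score matrix positive semidefinite. We determine what this can cost in the latent class model, up to absolute constants, for every number $N$ of negative samples and every level of the loss. If two encoders reach a loss $\epsilon\le1$, a single encoder reaches $O(\epsilon^{2/3}\log(N+1))$. If two encoders gain $I$ nats over a constant encoder, a single one gains $\Omega\big((e^I-1)\log(N+1)/N\big)$. Both bounds are attained. With $K$ latent classes, the largest difference between the two optimal losses is $\log\min\{N/\log N,\,K/\log^2K\}+O(1)$. The exponent $2/3$ rests on a dimension-free moment inequality for the inner product of two independent random vectors.

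## 1 Introduction

Contrastive methods learn a representation by scoring an *anchor* against one related sample, the *positive*, and $N$ unrelated ones, the *negatives* (van den Oord et al., 2018). Scores are inner products of embeddings. In the analysis of Wen (2020), the anchor goes through one network and the other samples through a second one. Merad, Yu, Bacry and Gaïffas (2020) argue for a single encoder, which is closer to practice and has an obvious use in downstream classification. They prove a convergence result for it. In the latent class model of Saunshi et al. (2019), they also bound its supervised losses by its unsupervised loss with $N$ negatives.

Such bounds are useful when a single encoder can make the unsupervised loss small. This leads to the question studied here: *if two encoders solve the contrastive task to a given accuracy, how well can a single encoder solve it?*

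No gap appears on the disjoint training triplets of Merad et al., where the loss can be driven to zero. None appears either when the latent classes have disjoint supports. When classes overlap, one might still expect a small gap, because the law of a positive pair is itself a positive semidefinite kernel. We show that the gap can be large, and we find its order.

Section 3 treats small losses. A two-encoder loss $\epsilon$ becomes, in the worst case, a single-encoder loss of order $\epsilon^{2/3}\log(N+1)$. The same exponent shows up in the supervised loss of the mean classifier. Section 4 treats the rest of the range, where a single encoder can lose almost all of the $\log(N+1)$ nats available. It also gives the largest gap as a function of the numbers of negatives and of classes.

## 2 Related work

Following Saunshi et al. (2019), the works of Merad et al. (2020), Ash et al. (2022) and Bao et al. (2022) compare the supervised and unsupervised losses of a given encoder. Awasthi et al. (2022) and Nguyen et al. (2026) describe optimal norm-constrained encoders when each input belongs to one class only. Our question concerns the smallest attainable loss, and it is nontrivial only with overlap.

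The best unconstrained score is the logarithm of the density ratio between positive and independent pairs (van den Oord et al., 2018; Poole et al., 2019). Li et al. (2026) study approximation by two encoders. The ratio itself is a positive semidefinite kernel, a fact used by HaoChen et al. (2021) and Johnson et al. (2023), and we use its feature map in Section 4. Its logarithm need not be positive semidefinite. This obstruction to weight sharing is known for word embeddings (Allen et al., 2019). To our knowledge, its effect on the loss with $N$ negatives has not been bounded uniformly over latent class models.

Two tools come from spectral graph theory. Our examples are built on the bipartite Ramanujan graphs of Marcus et al. (2018). Our moment inequality uses the fact that a matrix with nonnegative entries has a cube of nonnegative trace. This device appears in lower bounds on the second eigenvalue of dense regular graphs; see Räty et al. (2023) and the references there. We combine it with a truncation in the style of Marcinkiewicz's interpolation theorem, so that no regularity is needed.

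## 3 A small loss survives weight sharing, with exponent two thirds

A *latent class model* consists of a finite set $\mathcal C$ of classes, a positive prior $\rho$, and distributions $\mathcal D_c$ on an input space $\mathcal X$. A positive pair $(x,x^+)$ and the negatives $x_1^-,\dots,x_N^-$ are drawn independently, with respective laws
$$\mathcal D_{\rm sim}=\sum_c\rho(c)\,\mathcal D_c\otimes\mathcal D_c\qquad\text{and}\qquad p=\sum_c\rho(c)\,\mathcal D_c .$$
We write $\mathbb E_+$ and $\mathbb E_-$ for expectations over a pair with law $\mathcal D_{\rm sim}$ and $p\otimes p$. Throughout,
$$M=N+1,\qquad \ell=\log M,\qquad t_+=\max(t,0).$$
Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and PSD stands for symmetric positive semidefinite.

**One encoder and two encoders.** For $f,g:\mathcal X\to\mathbb R^d$, let
$$L^N_{\rm un}(f,g)=\mathbb E\log\Big(1+\sum_{j=1}^N e^{f(x)^T(g(x_j^-)-g(x^+))}\Big).$$
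The loss of Merad et al. is $L^N_{\rm un}(f)=L^N_{\rm un}(f,f)$. We compare
$$L_{\rm two}=\inf_{f,g}L^N_{\rm un}(f,g)\qquad\text{and}\qquad L_{\rm one}=\inf_fL^N_{\rm un}(f),$$
where the infima run over bounded measurable encoders of any finite dimension. Clearly $0\le L_{\rm two}\le L_{\rm one}\le\ell$. On a finite input space, two encoders realize every score matrix, while one encoder realizes exactly the PSD ones.

### 3.1 Inequalities for positive semidefinite kernels

A score matrix can always be made PSD by raising its diagonal. This is costly, since a negative that resembles the anchor then receives a very large score. To find a cheaper correction, we first show that the negative entries of a Gram matrix are controlled by its positive entries.

**Lemma 1.** *Let $v,v'$ be independent random vectors with the same finitely supported law in the unit ball of a Euclidean space. Then*
$$\mathbb E\,(v^Tv')^2\le40\;\mathbb E\,(v^Tv')_+^{3/2}.$$

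All proofs are deferred to the appendices. The dual form of Lemma 1 involves the convex function
$$\varphi(t)=\int_0^{t_+}\min(u^2,1)\,du,$$
which equals $t^3/3$ on $[0,1]$ and $t-2/3$ beyond.

**Lemma 2.** *Let $p$ be a positive probability on a finite set, and let $h$ be a symmetric nonnegative kernel on this set. There is a PSD kernel $k$ such that $k\ge h$ entrywise and*
$$\mathbb E_-\varphi(k)\le16\,\mathbb E_-h^2 .$$

We apply Lemma 2 to the square root of the rank of a pair among the positives of its anchor. For this choice, $\varphi$ bounds the expected amount by which a negative outscores the positive.

### 3.2 Guarantees on the loss of a single encoder

**Theorem 1.** *Let $N\ge1$.*

1. *Every latent class model satisfies $L_{\rm one}\le400\,\log(N+1)\,L_{\rm two}^{2/3}$.*
2. *For every $\epsilon\in(0,1]$, there is a latent class model with uniform $\rho$ such that*
$$L_{\rm two}\le\epsilon\qquad\text{and}\qquad L_{\rm one}\ge\tfrac1{1200}\log(N+1)\,\epsilon^{2/3}.$$

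The first part only uses that $x$ and $x^+$ have the same law as the negatives. It therefore covers any augmentation scheme with this property, symmetric or not. The second part shows that the ratio $L_{\rm one}/L_{\rm two}$ is unbounded, even with one negative.

**Expander models.** Marcus et al. (2018) prove that, for all $n\ge2$ and $s\ge3$, some sum $A$ of $s$ permutation matrices of size $n$ has operator norm at most $2\sqrt{s-1}$ on the vectors of zero sum. Let $\mathcal M(n,s)$ be the model with $n$ inputs and $n$ equally likely classes $\mathcal D_c(x)=A_{cx}/s$. Its marginal $p$ is uniform. We denote by $\Gamma_s$ the support of $\mathcal D_{\rm sim}$, in which each input has at most $s^2$ partners. For an encoder $f$ with mean $\bar f$, variance $V=\mathbb E\|f-\bar f\|^2$ and class means $\mu_c$, we have
$$(\mathbb E_+-\mathbb E_-)\big[f(x)^Tf(y)\big]=\mathbb E_c\|\mu_c-\bar f\|^2\le\frac{4V}s. \tag{1}$$

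The example of Theorem 1 mixes the classes of $\mathcal M(n,8)$ with a proportion $s^{-2}$ of classes from $\mathcal M(n,s)$. Two encoders handle both kinds at a cost $\epsilon$ of order $N/n$. By (1), a single encoder needs $V$ of order $s\ell$ to handle the rare classes, and it then pays $\epsilon V$ on the frequent ones. Ignoring the rare classes costs $s^{-2}\ell$. The two costs meet at $s\approx\epsilon^{-1/3}$.

The finiteness of the input space plays no role in this gap. Append independent continuous noise to each input, so that all samples are distinct almost surely. Averaging an encoder over the noise does not increase its loss, by Jensen's inequality, so $L_{\rm one}$ and $L_{\rm two}$ are unchanged.

**Consequence for the mean classifier.** A pair of encoders has a natural mean classifier: it scores $f(x)$ against the class means $\mu_c^g$ of $g$. For uniform $\rho$, its average loss on binary tasks is
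$$L^\mu_{\rm sup,1}(f,g)=\mathbb E_{c\ne c'}\,\mathbb E_{x\sim\mathcal D_c}\,\zeta\big(f(x)^T(\mu^g_{c'}-\mu^g_c)\big),\qquad\zeta(t)=\log(1+e^t).$$
When $g=f$, this is the quantity bounded in Proposition 1 of Merad et al. for binary tasks.

**Proposition 1.** *Take $N=1$ and the model of Theorem 1(2). If $L^1_{\rm un}(f,g)\le2L_{\rm two}$, then $L^\mu_{\rm sup,1}(f,g)\le4\epsilon$. If $L^1_{\rm un}(f)\le2L_{\rm one}$, then $L^\mu_{\rm sup,1}(f,f)=\Omega(\epsilon^{2/3})$.*

## 4 What a single encoder retains when the loss is large

With many negatives the loss is usually far from zero, and Theorem 1 becomes uninformative. The relevant quantities are then the gains over a constant encoder,
$$I_{\rm two}=\ell-L_{\rm two}\qquad\text{and}\qquad I_{\rm one}=\ell-L_{\rm one}.$$
They are the best InfoNCE lower bounds on the mutual information of $(x,x^+)$ that each architecture provides.

**The posterior encoder.** The latent class structure now matters. Let
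$$\Phi(x)=\Big(\sqrt{\rho(c)}\,\frac{d\mathcal D_c}{dp}(x)\Big)_{c\in\mathcal C},\qquad r(x,y)=\Phi(x)^T\Phi(y).$$
The map $\Phi$ is bounded, and $r$ is the density of $\mathcal D_{\rm sim}$ with respect to $p\otimes p$. Write $r_0=r(x,x^+)$ and $r_j=r(x,x_j^-)$, and let $\bar r$ be the average of $r_0,\dots,r_N$. The standard bounds on InfoNCE (Poole et al., 2019) read
$$I_{\rm two}\le\mathbb E\log(r_0/\bar r)\le\mathbb E_+\log r . \tag{2}$$
The first one expresses that the true posterior of the position of the positive minimizes the cross-entropy. It is an equality when $\mathcal X$ is finite.

**Theorem 2.** *Let $N\ge1$.*

1. *Every latent class model satisfies*
$$I_{\rm one}\ge\frac{\log(N+1)}{240\,(N+1)}\big(e^{I_{\rm two}}-1\big).$$
*The encoder $\sqrt{\ell/(10M)}\;\Phi$, of dimension $|\mathcal C|$, achieves this gain.*
2. *For every $I\in(0,\ell)$, some latent class model satisfies*
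$$I_{\rm two}\ge I\qquad\text{and}\qquad I_{\rm one}=O\Big(\frac{\log(N+1)}{N+1}\,(e^I-1)\Big).$$

For instance, two encoders may gain $\frac12\log N$ nats while no single encoder, of any dimension, gains more than $O(N^{-1/2}\log N)$. The examples come from the following obstruction.

**Lemma 3.** *Let $N\ge3$ and let $p$ be uniform on $n\ge3$ points. Suppose that $(\mathbb E_+-\mathbb E_-)[f(x)^Tf(y)]\le\lambda V$ for every encoder $f$ of variance $V$. If $8\lambda\le\min(1,N/n)$, then*
$$I_{\rm one}\le4\lambda\log\min(M,2n).$$

The expander examples of Theorem 2 have more classes than negatives. Merad et al. also consider the opposite regime, in which the negatives cover all the classes. The last result applies to both.

**Theorem 3.** *For all $N,K\ge2$, the supremum of $L_{\rm one}-L_{\rm two}$ over latent class models with at most $K$ classes equals*
$$\log\min\Big\{\frac N{\log N},\ \frac K{\log^2K}\Big\}+O(1).$$

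The worst-case gap thus grows with $N$ until $N$ is of order $K/\log K$. Further negatives do not reduce it by more than a constant.

## 5 Conclusion

Theorems 1 and 2 give, up to constants, the worst loss of an optimal single encoder at every value of the two-encoder loss. A small loss remains small after weight sharing, but it is raised to the power $2/3$ and multiplied by $\log(N+1)$. A large gain can vanish almost entirely.

These are statements about population optima, and the constants have not been optimized. The lower bounds on $L_{\rm one}$ hold for any architecture, normalization and training algorithm. The encoder of Theorem 1(1), on the other hand, comes with no control on its dimension or norm. Obtaining such a control is a natural next step. Another is to decide whether Proposition 1 has a counterpart for trained linear classifiers.

## A Proofs for Section 3

**Proof of Lemma 1.** Index the possible values by $v_x$, with probabilities $p_x$, and set
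$$Q(x,y)=v_x^Tv_y,\qquad m(x)=\sum_yp_y\,Q(x,y)_+^{3/2}.$$
For a set $B$ of indices, let $\Sigma_B=\sum_{x\in B}p_xv_xv_x^T$, and write $\Sigma$ when $B$ contains all of them. We must show that $\operatorname{tr}\Sigma^2\le40\,\mathbb Em$.

The PSD matrix $P=(\sqrt{p_xp_y}\,Q(x,y))_{x,y\in B}$ has the same nonzero eigenvalues as $\Sigma_B$. Let $U$ be its entrywise positive part. Expanding the right side gives
$$\operatorname{tr}U^3-\tfrac14\operatorname{tr}P^3=\operatorname{tr}(U-P)^3+3\operatorname{tr}\big[P\,(U-P/2)^2\big].$$
The first term on the right is nonnegative because $U-P$ has nonnegative entries. The second is the trace of a product of two PSD matrices, so it is nonnegative too.

Now apply $abc\le\frac13\big((ab)^{3/2}+(bc)^{3/2}+(ca)^{3/2}\big)$ to the values of $Q_+$ on the three sides of each triangle in $\operatorname{tr}U^3$. This yields
$$\operatorname{tr}\Sigma_B^3\le4\operatorname{tr}U^3\le4\,\mathbb E[m^2\mathbf 1_B].$$

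For $t>0$, take $B=\{m\le t\}$. Then $\operatorname{tr}\Sigma_{B^c}\le\mathbb P(m>t)$. Let $\nu(t)$ count the eigenvalues of $\Sigma$ larger than $t$. By Weyl's inequalities, $\nu(2t)$ is at most the total number of eigenvalues of $\Sigma_B$ and $\Sigma_{B^c}$ larger than $t$. Hence
$$\nu(2t)\le\frac{4\,\mathbb E[m^2\mathbf 1_{m\le t}]}{t^3}+\frac{\mathbb P(m>t)}t .$$
It follows that $\operatorname{tr}\Sigma^2=8\int_0^\infty t\,\nu(2t)\,dt\le8(4+1)\,\mathbb Em$. ∎

**Proof of Lemma 2.** Minimize $\mathbb E_-\varphi(k)$ over PSD kernels $k\ge h$. The sublevel sets are compact, so the minimum is attained. Adding a large diagonal to $h$ gives a positive definite feasible kernel, so Slater's condition holds. There is therefore a PSD multiplier $Q$ such that the minimum equals
$$\inf\big\{\mathbb E_-[\varphi(k)-Qk]:\ k\text{ symmetric},\ k\ge h\big\},$$
where the product $Qk$ is entrywise. This infimum is finite and $\varphi$ has slope $1$ at infinity, so $Q\le1$ entrywise. In particular, $Q$ is the Gram matrix of vectors in the unit ball.

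Choose $k=\max(h,\sqrt{Q_+})$. Where $Q\le0$ we have $k=h$. Where $Q>0$ we have $\varphi(k)\le\varphi(h)+\frac13Q^{3/2}$ and $Qk\ge Q^{3/2}$. In both cases,
$$\varphi(k)-Qk\le\varphi(h)+|Q|h-\tfrac23Q_+^{3/2}\le\tfrac12h^2+15h^2+\tfrac1{60}Q^2-\tfrac23Q_+^{3/2}.$$
By Lemma 1, the last two terms together have a nonpositive expectation. ∎

**Proof of Theorem 1(1).** Fix $f$ and $g$. By uniform approximation, we may assume that they take finitely many values. Replacing $x$ by $(f(x),g(x))$ and discarding null points, we may then assume that $\mathcal X$ is finite and $p>0$.

*Step 1: ranks.* Let $S(x,y)=f(x)^Tg(y)$ and
$$\gamma(x,y)=\mathbb P_{z\sim p}\big(S(x,z)\ge S(x,y)\big),\qquad\pi(x,y)=\mathbb P\big(S(x,x^+)\le S(x,y)\,\big|\,x\big).$$
As for any p-value, we have for all $x$ and $t\ge0$
$$\mathbb P_{z\sim p}\big(\gamma(x,z)\le t\big)\le t,\qquad\mathbb P\big(\pi(x,x^+)\le t\,\big|\,x\big)\le t. \tag{3}$$
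Put $\eta=\mathbb E_+\min(1,N\gamma)\in(0,1]$. The loss is at least $\log2$ whenever a negative scores at least as high as the positive. Therefore
$$L^N_{\rm un}(f,g)\ge\log2\cdot\mathbb E_+\big[1-(1-\gamma)^N\big]\ge\eta/3. \tag{4}$$

*Step 2: the kernel.* Let $h=\sqrt\pi\,\mathbf 1_{\{N\gamma\le1\}}$. With $z\sim p$ independent of $(x,x^+)$, the first inequality in (3) gives
$$\mathbb E_-h^2=\mathbb P\big(S(x,x^+)\le S(x,z),\ \gamma(x,z)\le1/N\big)\le\mathbb E_+\min(\gamma,1/N)=\eta/N.$$
Apply Lemma 2 to the symmetric kernel $2\max(h(x,y),h(y,x))$, whose mean square is at most $8\eta/N$. We obtain a PSD kernel $k\ge2h$ such that $\kappa=\max_jk(x,x_j^-)$ satisfies
$$\mathbb E\varphi(\kappa)\le N\,\mathbb E_-\varphi(k)\le128\,\eta .$$

*Step 3: its loss.* For $\beta>0$, let $F$ be an encoder with Gram matrix $\beta k$. Write $H=h(x,x^+)$. Since $k(x,x_j^-)-k(x,x^+)\le(\kappa-H)_+-H$, we have
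$$L^N_{\rm un}(F)\le\mathbb E\log\big(1+Ne^{-\beta H}\big)+\beta\,\mathbb E(\kappa-H)_+ . \tag{5}$$
The variable $H$ equals $W=\sqrt{\pi(x,x^+)}$ outside the event $\{N\gamma(x,x^+)>1\}$, which has probability at most $\eta$. By (3), $\mathbb P(W\le t\mid x)\le\min(t^2,1)$.

Given $x$, the variables $W$ and $\kappa$ are independent, so
$$\mathbb E(\kappa-W)_+=\mathbb E\int_0^\kappa\mathbb P(W\le t\mid x)\,dt\le\mathbb E\varphi(\kappa).$$
On the exceptional event we use $\kappa\le1+\varphi(\kappa)$. Altogether, $\mathbb E(\kappa-H)_+\le257\,\eta$.

The first term of (5) is at most
$$\eta\ell+\int_0^\infty2t\log(1+Ne^{-\beta t})\,dt\le\eta\ell+\frac{\ell^3+2(\ell+1)}{\beta^2}\le\eta\ell+\frac{12\,\ell^3}{\beta^2}.$$
Here we bounded the logarithm by $\ell$ for $\beta t\le\ell$ and by $e^{\ell-\beta t}$ otherwise, and we used $\ell\ge\log2$.

The choice $\beta=\ell\eta^{-1/3}/2$ gives $L^N_{\rm un}(F)\le178\,\ell\,\eta^{2/3}$. We conclude by (4). ∎

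**Proof of Theorem 1(2).** Let $s=\lceil(130/\epsilon)^{1/3}\rceil\le6.07\,\epsilon^{-1/3}$ and $n=Ns^3$. On the same $n$ inputs, take $s^2-1$ copies of each class of $\mathcal M(n,8)$, called frequent, and one copy of each class of $\mathcal M(n,s)$, called rare. Under the uniform prior, the rare classes have total mass $s^{-2}$. The copies only serve to make $\rho$ uniform.

*Two encoders.* Let $w=\mathbf 1_{\Gamma_8}+s^{-2}\mathbf 1_{\Gamma_s}$. Each row of $w$ has mean at most $65/n$, and $\mathbb E_+[1/w]\le2$. Use the scores $\log(w+t)$ and let $t\downarrow0$. From $\log(1+a)\le a$ we get
$$L_{\rm two}\le N\cdot\frac{65}n\cdot2=\frac{130}{s^3}\le\epsilon. \tag{6}$$

*One encoder.* Let $f$ have variance $V$. The event that some negative equals $x$ is independent of $(x,x^+)$ and of their class. It has probability at least $N/(2n)=1/(2s^3)$. On this event the loss is at least $\|f(x)\|^2-f(x)^Tf(x^+)$. Given that the class is frequent, this difference has mean at least $V/2$, by (1).

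Given that the class is rare, Jensen's inequality and (1) bound the expected loss below by $\log(1+Ne^{-4V/s})\ge(\ell-4V/s)_+$. The frequent classes have mass at least $1/2$, so
$$L^N_{\rm un}(f)\ge\frac V{8s^3}+\frac1{s^2}\Big(\ell-\frac{4V}s\Big)_+\ge\frac\ell{32s^2}\ge\frac{\ell\,\epsilon^{2/3}}{1200}. \tag{7}$$
∎

**Proof of Proposition 1.** As in Saunshi et al. (2019), apply Jensen's inequality to $x^+$ and $x^-$ given their classes. This gives
$$L^1_{\rm un}(f,g)\ge(1-1/|\mathcal C|)\,L^\mu_{\rm sup,1}(f,g),$$
and the first claim follows.

Suppose that $L^1_{\rm un}(f)\le2L_{\rm one}$. Theorem 1(1) and (6) give $L^1_{\rm un}(f)=O(s^{-2})$, so $V=O(s)$ by (7). The average of $\mu_{c'}-\mu_c$ over $c'\ne c$ is $\frac{|\mathcal C|}{|\mathcal C|-1}(\bar f-\mu_c)$, and the means of the rare classes average to $\bar f$. By (1), the mean of $f(x)^T(\mu_{c'}-\mu_c)$ given that $c$ is rare is therefore at least $-8V/s$. Jensen's inequality yields
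$$L^\mu_{\rm sup,1}(f,f)\ge s^{-2}\,\zeta(-8V/s)=\Omega(\epsilon^{2/3}).$$
∎

## B Proofs for Section 4

Given a score $k$, we write $k_0=k(x,x^+)$ and $k_j=k(x,x_j^-)$. Its gain, that is $\ell$ minus its loss, is
$$\mathbb E\Big[k_0-\log\frac1M\sum_{j=0}^Ne^{k_j}\Big]. \tag{8}$$

**Proof of Theorem 2(1).** Let $u=r-1$ and $\chi=\mathbb E_-\min(u^2,M|u|)$. We show that
$$e^{I_{\rm two}}-1\le6\chi\qquad\text{and}\qquad I_{\rm one}\ge\frac{\ell\,\chi}{40M}.$$

*Two encoders.* Let $\mathbb E'$ denote expectation when $x^+$ is also drawn from $p$, independently of $x$. Given $x$, the $r_j$ are then i.i.d. with mean $1$. With the convention $0/0=0$, inequality (2), Jensen's inequality and symmetry give
$$e^{I_{\rm two}}\le\mathbb E'\frac{r_0^2}{\bar r}=\mathbb E'\frac{\sum_jr_j^2}{\sum_jr_j}=1+\mathbb E'Z,\qquad Z=\frac{\sum_j(r_j-\bar r)^2}{\sum_jr_j}.$$

Write $u_j=r_j-1$. If $\bar r\ge1/2$, the numerator of $Z$ is at most $\sum_ju_j^2$, and its denominator is at least $\max(M/2,|u_j|)$ for each $j$. This event contributes at most $2\chi$ to $\mathbb E'Z$.

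If $\bar r<1/2$, then $Z\le\sum_jr_j\le M/2$, and the average $\bar v$ of the variables $v_j=u_j\mathbf 1_{u_j\le M}$ is below $-1/2$. Let $\chi(x)$ be the conditional version of $\chi$. Then
$$\mathbb E'[v_j^2\mid x]\le\chi(x),\qquad\big|\mathbb E'[v_j\mid x]\big|=\mathbb E'[u_j\mathbf 1_{u_j>M}\mid x]\le\min\big(1,\chi(x)/M\big).$$
Thus $\mathbb E'\bar v^2\le2\chi/M$, and the event has probability at most $8\chi/M$. It contributes at most $4\chi$.

*One encoder.* Let $\theta=\ell/(10M)$. Up to an additive constant, which does not affect the loss, the encoder $\sqrt\theta\,\Phi$ has scores $k=\theta u$. Call a pair *light* if $\theta u\le\ell/2$ and *heavy* otherwise. Set
$$\psi=\frac{e^{\theta u}-1}M\ \text{ on light pairs},\qquad\psi=\log\Big(1+\frac{e^{\theta r}-1}M\Big)\ \text{ on heavy pairs}.$$
Since $u\ge-1$, the quantity $B=1+\sum_{j\text{ light}}\psi_j$ is at least $e^{-\theta}$. Hence
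$$\log\frac1M\sum_je^{k_j}\le\log B+\sum_{j\text{ heavy}}\log\Big(1+e^\theta\,\frac{e^{k_j}-1}M\Big)\le\sum_j\psi_j .$$
By (8), the gain is at least $\mathbb E_-G$, where $G=\theta ru-(r+N)\psi$.

On a light pair $e^{\theta u}\le\sqrt M$, and Taylor's formula gives
$$G=\theta u^2-(e^{\theta u}-1-\theta u)-\frac{u(e^{\theta u}-1)}M\ge\theta u^2\Big(1-\frac{\theta\sqrt M}2-\frac1{\sqrt M}\Big)\ge\frac{\theta u^2}4 .$$
The last step uses $\ell/\sqrt M\le2/e$ and $M\ge2$.

On a heavy pair $\psi\le\theta r$, and
$$e^{\psi-\theta r}=\frac1M+\Big(1-\frac1M\Big)e^{-\theta r}\le M^{-1/2}\big(1+M^{-1/2}-M^{-1}\big)\le M^{-1/5}.$$
The last inequality is checked directly for $M=2$, and follows from $5/4\le M^{3/10}$ for $M\ge3$. Therefore
$$G=r(\theta r-\psi)-\theta r-N\psi\ge r\,(\ell/5-M\theta)=\theta Mr .$$
In both cases $G\ge\frac\theta4\min(u^2,M|u|)$, so $I_{\rm one}\ge\theta\chi/4$. ∎

**Proof of Lemma 3.** Let $k(x,y)=f(x)^Tf(y)$. Let $B$ be the number of negatives equal to $x$, and $\tau=\mathbb P(B\ge1)$. We have $\tau\ge\frac12\min(1,N/n)\ge4\lambda$. Since $N,n\ge3$, we also have $\tau\ge2/n$.

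The quantity $\log\sum_je^{k_j}$ is at least $Y_0=\ell+\frac1M\sum_jk_j$. When $B\ge1$, it is also at least $Y_1=\log B+k(x,x)$. Taking a convex combination,
$$L^N_{\rm un}(f)\ge\mathbb E[Y_0-k_0]+\frac{4\lambda}\tau\,\mathbb E\big[(Y_1-Y_0)\mathbf 1_{B\ge1}\big].$$
The first term is at least $\ell-\lambda V$, by assumption.

For the second term, condition on the set of indices of the negatives equal to $x$. This set is independent of $(x,x^+)$. The conditional mean of $k(x,x)-k_j$ is zero for these indices, nonnegative for $j=0$, and equal to $Vn/(n-1)$ for the other indices. Hence
$$\mathbb E\Big[\Big(k(x,x)-\frac1M\sum_jk_j\Big)\mathbf 1_{B\ge1}\Big]\ge\frac VM\Big(N\tau-\frac Nn\Big)\ge\frac{V\tau}4 .$$
Moreover, $B$ is binomial, so $\mathbb E[1/B\mid B\ge1]\le2\,\mathbb E[1/(B+1)]\le2n/M$. By Jensen's inequality,
$$\mathbb E[\log(M/B)\mid B\ge1]\le\log\min(M,2n).$$
The terms in $V$ cancel, which leaves $L^N_{\rm un}(f)\ge\ell-4\lambda\log\min(M,2n)$. ∎

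The remaining proofs need a lower bound on $I_{\rm two}$ for finite $\mathcal X$. Let a set $\Gamma$ of pairs have probability $q_+$ under $\mathcal D_{\rm sim}$ and $q_-$ under $p\otimes p$, and put $\bar q=(q_++Nq_-)/M$. By (8) and Jensen's inequality, the score $\beta\mathbf 1_\Gamma$ gains at least $\beta q_+-\log(1+(e^\beta-1)\bar q)$. The supremum over $\beta$ is the binary Kullback–Leibler divergence of $q_+$ from $\bar q$. With Pinsker's inequality, we get
$$I_{\rm two}\ge2(q_+-\bar q)^2,\qquad\text{and}\qquad I_{\rm two}\ge-\log(1/M+q_-)\ \text{ if }q_+=1. \tag{9}$$

**Proof of Theorem 2(2).** Set $(b,T)=(\sqrt{8I},\,2)$ if $I\le1/8$, and $(b,T)=(1,\lceil2e^I\rceil)$ otherwise. In both cases $b^2T=O(e^I-1)$.

*Case $N\ge1024\,T$.* Let $s=\lfloor N/(32bT)\rfloor\ge32$ and $n=Ts^2$. In $\mathcal M(n,s)$, replace each $\mathcal D_c$ by $(1-\sqrt b)\,p+\sqrt b\,\mathcal D_c$. The law of a positive pair becomes $(1-b)\,p\otimes p+b\,\mathcal D_{\rm sim}$.

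For $\Gamma=\Gamma_s$ we have $q_-\le1/T$ and $q_+=q_-+b(1-q_-)$. If $I\le1/8$, then $q_+-\bar q\ge b/4$. Otherwise $q_+=1$ and $1/M+q_-\le2/T$. In either case, (9) gives $I_{\rm two}\ge I$.

By (1), Lemma 3 applies with $\lambda=4b/s$, since $8\lambda\le\min(1,N/n)$ by the choice of $s$. It gives
$$I_{\rm one}\le16\,b\ell/s\le1024\,b^2T\,\ell/N .$$

*Case $N<1024\,T$.* Either $N<2048$, or $e^I-1=\Omega(M)$. In both situations $I=O(\ell(e^I-1)/M)$. Since $I_{\rm one}\le I_{\rm two}$, any model with $I_{\rm two}=I$ is suitable.

To find one, take $n$ inputs and $n$ equally likely classes $\mathcal D_c=(1-a)p+a\delta_c$, with $p$ uniform. By the equality case of (2), $I_{\rm two}=\mathbb E'[r_0\log r_0-\bar r\log\bar r]$, which is continuous in $a\in[0,1]$. It vanishes at $a=0$. By (9), it exceeds $I$ at $a=1$ when $n$ is large. ∎

**Proof of Theorem 3.** The gap equals $I_{\rm two}-I_{\rm one}$ and is nonnegative. Let $R=\min\{N/\log N,\,K/\log^2K\}$.

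*Lower bound.* We may assume that $R$ exceeds a large constant. Then $N\ge R\log R$ and $K\ge R\log^2R$. Consider $\mathcal M(n,s)$ with $n=\lfloor R\log^2R\rfloor$ and $s=\lceil32\log R\rceil$. For $\lambda=4/s$ we have $8\lambda\le1/\log R\le\min(1,N/n)$. Lemma 3 and (9) give
$$I_{\rm one}\le\frac{16\log(2n)}s=O(1),\qquad I_{\rm two}\ge-\log\Big(\frac1M+\frac{s^2}n\Big)\ge\log R-O(1).$$

*Upper bound in $N$.* By Theorem 2(1), the gap is at most
$$\sup_{I\ge0}\Big[I-\frac{\ell}{240M}(e^I-1)\Big]\le\log\frac{240M}\ell=\log\frac N{\log N}+O(1).$$

*Upper bound in $K$.* Let $a(x)=\|\Phi(x)\|$ and let $\omega(x,y)=r(x,y)/(a(x)a(y))\in[0,1]$ be the cosine similarity. Since $\rho(c)\,d\mathcal D_c/dp\le1$, we have $\mathbb Ea^2\le K$. The mutual information $J=\mathbb E_+\log r$ satisfies
$$J=\mathbb E\log a^2+\mathbb E_+\log\omega\le\mathbb E\log a^2\le\log K. \tag{10}$$
Put $\Delta=\log K-J$. By (2), the gap is at most $\min(J,\ell)$. We may therefore assume that $K$ exceeds a large constant, that $\Delta\le2\log\log K$, and that $M\ge\sqrt K$.

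Let $\mathcal G=\{x:a(x)^2\ge\sqrt K\}$ and $\alpha=1-p(\mathcal G)$. By (10),
$$\mathbb E\big(\log(K/a^2)\big)_+\le\Delta+\mathbb E[a^2/K]\le\Delta+1 .$$
Markov's inequality gives $\alpha\le2(\Delta+1)/\log K\le1/2$. In particular $\mathbb E[a\mathbf 1_{\mathcal G}]\ge\frac12\mathbb Ea$.

We next bound $m=\mathbb E_+[\omega\mathbf 1_{\mathcal G\times\mathcal G}]$ from below. It is the squared Frobenius norm of the matrix $\mathbb E[\mathbf 1_{\mathcal G}\Phi\Phi^T/a]$, which has size at most $K$ and trace $\mathbb E[a\mathbf 1_{\mathcal G}]$. Hence $m\ge(\mathbb Ea)^2/(4K)$, and
$$\mathbb E\log a^2\le\log(4Km). \tag{11}$$
With (10), this shows that $\log(1/m)\le\Delta+\log4$.

Let $q\ge1-2\alpha$ be the probability that a positive pair lies in $\mathcal G\times\mathcal G$. Since $\log\omega\le0$, Jensen's inequality gives
$$\mathbb E_+\log\omega\le q\log(m/q)\le\log m+2\alpha\log(1/m)+1\le\log m+2 .$$
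The last step holds for large $K$, because $\alpha\log(1/m)=O((\log\log K)^2/\log K)$. Combining this with (10) and (11) yields $J\le\log(4e^2Km^2)$, that is, $m\ge e^{-\Delta/2}/(2e)$.

Finally, use the encoder $\sqrt\beta\,\mathbf 1_{\mathcal G}\Phi/a$ with $\beta=\frac12\log K$. Its scores $k=\beta\omega\mathbf 1_{\mathcal G\times\mathcal G}$ satisfy $e^{k}\le\sqrt K\le M$. Since $\omega\le r/\sqrt K$ on $\mathcal G\times\mathcal G$, convexity of the exponential gives
$$\mathbb E_-e^k\le1+\sqrt K\,\mathbb E_-[\omega\mathbf 1_{\mathcal G\times\mathcal G}]\le2 .$$
By (8) and Jensen's inequality, $I_{\rm one}\ge\beta m-\log3$. Setting $y=e^{-\Delta/2}\log K$, we conclude that
$$I_{\rm two}-I_{\rm one}\le\log\frac K{\log^2K}+2\log y-\frac y{4e}+\log3\le\log\frac K{\log^2K}+O(1).$$
∎
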